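# TreeRepair: Axiomatic Feature Scores for Decision Trees at No Cost in Ranking Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the axioms imposed on feature scores limit the quality of the induced ranking, as measured by the insertion and deletion metrics. Li, Yu and Low (2026) proved that the scores of TreeGrad-Ranker are positive averages of marginal contributions and satisfy the axioms of dummy, equal treatment and monotonicity. Their theorem gives neither efficiency nor a guarantee on the ranking, and we show that this ranking can be almost no better than random when a nearly perfect one exists. We then introduce TreeRepair. In polynomial time, it converts any ranking that keeps interchangeable features together into scores that have all the properties in their theorem, are also efficient, and rank at least as well as the input. Thus every Shapley axiom except linearity can be kept while matching or beating TreeGrad-Ranker on every instance. Combined with an exponential-time search, TreeRepair is optimal on every instance among all methods that satisfy equal treatment. Approximating this optimum is NP-hard, even for a single tree.

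## 1 Introduction

Predictions of decision trees are commonly explained by the Shapley value (Shapley, 1953), which trees allow one to compute exactly (Lundberg et al., 2020). The scores are often used to rank features, and the ranking is judged by the insertion and deletion metrics (Petsiuk et al., 2018).

One line of work seeks better rankings by giving up axioms. Kwon and Zou (2022) drop efficiency. Following negative results on linear methods (Bilodeau et al., 2024; Wang et al., 2024), Li et al. (2026a) drop linearity as well and obtain TreeGrad-Ranker. Li et al. (2026b) construct $p$-norm methods without these two axioms. They also show that the egalitarian least core gives up only linearity, but regard its efficiency as an obstacle to a faithful fit. The evidence that these nonlinear methods rank better is experimental. A second line of work optimizes the metrics directly (Wang and Wang, 2024; Chi et al., 2025; Møller et al., 2026), with scores that are not required to satisfy the axioms.

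How much ranking quality do the axioms other than linearity actually cost? We show that only equal treatment costs anything.

- **A stronger axiomatic theorem.** TreeRepair attains every conclusion of Li et al. (2026a, Theorem 1), adds efficiency, and ranks at least as well as its input ranking (Theorem 1). The input can be the ranking of TreeGrad-Ranker, or the best of several methods.
- **Optimal axiomatic scores.** The same axioms are compatible with the best ranking that equal treatment can guarantee. If no two features are interchangeable, this is the best of all rankings (Corollary 1). A lossless conversion also exists for the joint objective of Li et al. (2026a) (Corollary 2).
- **Limits.** Every continuous method, including TreeGrad-Ranker, has $\mathrm{Ins}-\mathrm{Del}\le 1/N$ on some tree with $N$ features where our optimal scores reach $1-o(1)$ in polynomial time (Proposition 1). On general trees, the optimum is NP-hard to approximate (Proposition 2).

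Our exchange argument is related to the ratio rules of scheduling (Smith, 1956; Sidney, 1975), and insertion moves are standard in local search for ordering problems (e.g., Hellerstein et al., 2022). The new point is that a rejected move reveals a score that the axioms allow. As a result, $O(N^2)$ trial moves suffice for any set function, and no local optimum has to be reached.

## 2 Background

**Notation.** We fix a tree with $L$ leaves and depth $D$, and an instance $\mathbf x\in\mathbb R^N$. The two edges below a node carry positive weights that sum to one. For $S\subseteq[N]$, walk down from the root, following $\mathbf x$ at nodes that split on a feature in $S$ and choosing a child at random, according to the weights, elsewhere. Let $f(S)$ be the expected value $\varrho_v$ of the leaf $v$ reached. This is the function $f_{\mathbf x}$ of Li et al. (2026a). It has the form

$$f(S)=\sum_v R^v(S),\qquad R^v(S)=b_v\prod_{i\in S}\gamma_{i,v},\tag{1}$$

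where $\gamma_{i,v}\ge0$, and $\gamma_{i,v}=1$ unless $i$ belongs to the set $F_v$ of features on the path to $v$. For a sum of trees, everything below holds with $L$ the total number of leaves. We assume $N<L$, since an unused feature can be introduced by splitting a leaf into two leaves of equal value.

Write $\Delta_if(S)=f(S\cup i)-f(S)$ and $\tau=f([N])-f(\emptyset)$. For a vector $\boldsymbol\zeta$, write $\zeta(S)=\sum_{i\in S}\zeta_i$. Let $\mathbf a$ be the Shapley value of $f$, and let $\bar f$ be the multilinear extension of $f$. Li et al. (2026a) compute $\bar f$ and $\nabla\bar f$ at a point in $O(L)$ time (TreeGrad), and $\mathbf a$ in $O(LD)$ time. As in their work, time counts arithmetic operations and comparisons.

### 2.1 Axioms

A feature $i$ is a *dummy* if $\Delta_if$ is constant on the subsets of $[N]\setminus i$, and *null* if this constant is zero. Features $i,j$ are *interchangeable* if $f(S\cup i)=f(S\cup j)$ for all $S\subseteq[N]\setminus\{i,j\}$. We use four axioms.

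- **Dummy:** the score of a dummy is its constant.
- **Equal treatment:** interchangeable features have equal scores.
- **Monotonicity:** $\zeta_i\ge0$ if $\Delta_if\ge0$ everywhere, and $\zeta_i\le0$ if $\Delta_if\le0$ everywhere.
- **Efficiency:** $\zeta([N])=\tau$.

Li et al. (2026a, Theorem 1) prove that TreeGrad-Ranker satisfies the first three, and that

$$\zeta_i=\sum_{S\subseteq[N]\setminus i}\omega_i(S)\,\Delta_if(S)\quad\text{with}\quad\omega_i(S)>0,\quad\sum_S\omega_i(S)=1,\tag{2}$$

where the weights depend on the instance. Let $I_i=[\min_S\Delta_if(S),\max_S\Delta_if(S)]$. Then (2) is possible exactly when $\zeta_i$ is in the relative interior of $I_i$. This is a strict, two-sided form of the reasonableness condition of Milnor (1952). It implies the dummy and monotonicity axioms.

We call $f$ *exceptional* if $\tau$ is a sum of $N$ numbers, each of which is the constant of some dummy. In particular, $f$ is not exceptional if it has no dummy, or if all its dummies are null and $\tau\ne0$.

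### 2.2 Rankings

A ranking $\pi$ is *induced* by $\boldsymbol\zeta$ if $\zeta_{\pi(1)}\ge\dots\ge\zeta_{\pi(N)}$. Let $S_k^+$ and $S_k^-$ be its first and last $k$ features. For a fixed $\lambda\in[0,1]$, put

$$\mathrm{Ins}(\pi)=\frac1N\sum_{k=1}^Nf(S_k^+),\qquad \mathrm{Del}(\pi)=\frac1N\sum_{k=1}^Nf(S_k^-),\qquad J_\lambda=\lambda\,\mathrm{Ins}-(1-\lambda)\,\mathrm{Del}.$$

Larger $J_\lambda$ is better. The choices $\lambda=1,0,\frac12$ give the insertion, deletion and joint metrics.

Two features are interchangeable exactly when transposing them preserves $f$. So interchangeability is an equivalence relation, and reordering features within its *classes* does not change $J_\lambda$. Let $K$ be the number of classes. The members of a class $c$ share an interval $I_c$ and a Shapley value $a_c$.

A ranking is *admissible* if every class occupies consecutive positions. Any score vector satisfying equal treatment induces an admissible ranking. If $K=N$, all rankings are admissible.

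## 3 What Can Be Guaranteed about a Ranking?

Li et al. (2026a, Proposition 1) trace the unreliability of probabilistic values to linearity. Continuity is already enough to cause a failure. Note that a uniformly random ranking has expected $\mathrm{Ins}-\mathrm{Del}$ equal to $0$, and that $\mathrm{Ins}-\mathrm{Del}\le1$ for leaf values in $[0,1]$.

**Proposition 1.** *Let $N\ge16$. Consider scores that depend continuously on the leaf values, with ties broken by a fixed rule. There is a tree with $O(N^2)$ leaves and values in $[0,1]$ on which their ranking has $\mathrm{Ins}-\mathrm{Del}\le1/N$, whereas some admissible ranking has $\mathrm{Ins}-\mathrm{Del}\ge1-O(\log N/N)$. For this tree, $K=O(\log N)$ and $f$ is not exceptional.*

This covers all probabilistic values. It also covers TreeGrad-Ranker, with gradient ascent or ADAM and any fixed hyperparameters, because each iteration is a continuous map. The proof uses the Borsuk–Ulam theorem in the manner of DeVore et al. (1989).

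**Proposition 2.** *For every fixed $\epsilon\in(0,\frac12)$ and trees with leaf values in $\{0,1\}$, it is NP-hard to distinguish the case where some admissible ranking has $\mathrm{Ins}-\mathrm{Del}\ge1-\epsilon$ from the case where every ranking has $\mathrm{Ins}-\mathrm{Del}\le\epsilon$.*

The reduction follows the idea of selecting a random clause inside the tree, which Kozachinskiy (2023) used for sufficient reasons. In view of Proposition 2, we seek a polynomial-time guarantee relative to a ranking that is already available.

## 4 TreeRepair

**Writing the metric as an area.** For $\delta\in(0,1)$, define

$$U_0(S)=\lambda\big(f(S)-f(\emptyset)\big)+(1-\lambda)\big(f([N])-f([N]\setminus S)\big),\qquad U(S)=(1-\delta)U_0(S)+\delta\,a(S).$$

Then $U(\emptyset)=0$ and $U([N])=\tau$. The *area* of a ranking is $A_\delta(\pi)=\sum_{k=1}^NU(S_k^+)$. Since $[N]\setminus S_k^+=S^-_{N-k}$, its limit $A_0(\pi)$ equals $NJ_\lambda(\pi)$ plus a constant independent of $\pi$.

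We have $\Delta_iU_0(S)=\lambda\Delta_if(S)+(1-\lambda)\Delta_if([N]\setminus(S\cup i))$. Hence, for $i\in c$, every marginal contribution $\Delta_iU(S)$ lies in the closed interval

$$H_c=(1-\delta)I_c+\delta a_c.$$

This interval contains $a_c$ and lies in the relative interior of $I_c$. We therefore look for scores $\zeta_c\in H_c$, each shared by all members of $c$. The algorithm never computes the endpoints of $H_c$.

**Learning from a rejected move.** We view an admissible ranking as an order of the classes. A *window* $W$ is a union of consecutive classes. If $P$ is the set of features in front of it, its *slope* is $(U(P\cup W)-U(P))/|W|$. A move is *harmless* if it does not decrease the area.

**Lemma 1.** *Let a window have slope $s$, first class $c$ and last class $d$. If moving $d$ to the front of the window is not harmless, then $\min H_d<s$. If moving $c$ to its back is not harmless, then $\max H_c>s$.*

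**Making the scores agree with the order.** Algorithm 1 maintains intervals $[\alpha_c,\beta_c]\subseteq H_c$. A *conflict* is a pair $(c,d)$ with $c$ ranked before $d$ and $\beta_c<\alpha_d$. Its *height* is $\alpha_d$.

> **Algorithm 1: Sort**
>
> 1. Set $\alpha_c=\beta_c=a_c$ for every class.
> 2. While there is a conflict, select one, $(c,d)$, of maximum height. Let $W$ be the window from $c$ to $d$, and let $s$ be its slope.
>    - If moving $d$ to the front of $W$ is harmless, do so.
>    - Otherwise, if moving $c$ to the back of $W$ is harmless, do so.
>    - Otherwise, set $\alpha_d\gets\min(\alpha_d,s)$ and $\beta_c\gets\max(\beta_c,s)$.
> 3. Set $\zeta_c=\max\{\alpha_e: e=c\text{ or }e\text{ is ranked after }c\}$.

**Lemma 2.** *Algorithm 1 selects each unordered pair of classes at most once. Its scores are non-increasing along the final order, and $\zeta_c\in H_c$ for all $c$.*

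**Restoring efficiency.** Shifting or rescaling the scores could violate the dummy axiom. Instead, when $\zeta([N])>\tau$, we lower a ceiling on the scores outside a growing prefix $P$. Let $\boldsymbol\zeta^\theta$ be the result of replacing $\zeta_c$ by $\min(\zeta_c,\theta)$ for every class outside $P$.

> **Algorithm 2: Balance** (for $\zeta([N])>\tau$)
>
> Set $P=\emptyset$ and repeat the following steps.
>
> 1. For each class $d$ outside $P$, let $W_d$ be the window that starts right after $P$ and ends with $d$. Put $B_d=d$ if moving $d$ to the front of $W_d$ is harmless, and $B_d=W_d$ otherwise. Set $s_d=(U(P\cup B_d)-U(P))/|B_d|$ and $t_d=\min(\zeta_d,s_d)$.
> 2. Choose $d$ with the largest $t_d$, and put $\sigma=t_d$.
> 3. If $\zeta^\sigma([N])\le\tau$, return $\boldsymbol\zeta^\theta$ for a $\theta\ge\sigma$ with $\zeta^\theta([N])=\tau$.
> 4. Set $\boldsymbol\zeta\gets\boldsymbol\zeta^\sigma$. If $B_d=d$, move $d$ to the front of $W_d$. Set $P\gets P\cup B_d$.

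**Lemma 3.** *Given non-increasing scores $\zeta_c\in H_c$ with $\zeta([N])>\tau$, Algorithm 2 stops within $K$ rounds. Its scores are efficient, are non-increasing along the final order, and satisfy $\zeta_c\in H_c$.*

If $\zeta([N])<\tau$, we *mirror* the problem: reverse the ranking, negate the scores, and replace $U$ by $S\mapsto U([N]\setminus S)-\tau$. This negates $\tau$, the slopes and the intervals $H_c$, and changes every area by the same constant $-(N+1)\tau$. We run Algorithm 2 and mirror back.

**Using the tree structure.** A trial move of a class only requires visiting the leaves that involve this class.

**Lemma 4.** *(a) Given the classes, Algorithms 1 and 2 run in $O(NLD^2+N^3)$ time.*

*(b) In $O(L^2D)$ time, one can compute the classes and numbers $r_c\in[0,|I_c|]$ such that $r_c=0$ exactly for the classes of dummies. With one uniformly random point of $[0,1]^N$, time $O(NL)$ suffices and the result is correct with probability one.*

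TreeRepair computes the classes, runs the two algorithms with a sufficiently small $\delta$, and finally perturbs the scores to separate tied classes. The choice of $\delta$ and the perturbation are given in the proof of the theorem.

**Theorem 1.** *For every tree, instance $\mathbf x$, weight $\lambda\in[0,1]$ and admissible ranking $\pi_0$, TreeRepair returns scores $\boldsymbol\zeta$ and an admissible ranking $\pi$ induced by them, such that:*

1. *$\boldsymbol\zeta$ has the representation (2) and satisfies dummy, equal treatment and monotonicity;*
2. *$\boldsymbol\zeta$ is efficient;*
3. *$J_\lambda(\pi)\ge J_\lambda(\pi_0)$;*
4. *unless $f$ is exceptional, only interchangeable features are tied, so item 3 holds for every ranking induced by $\boldsymbol\zeta$.*

*The algorithm is deterministic and takes $O(L^2D+NLD^2+N^3)$ time. With the random point of Lemma 4, it takes $O(NLD^2+N^3)$ time.*

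Item 1 is the full conclusion of Li et al. (2026a, Theorem 1). Taking $\pi_0$ to be an admissible ranking induced by TreeGrad-Ranker gives an efficient method that ranks at least as well on every instance. One may equally start from the best of any finite list of methods satisfying equal treatment.

**Both qualifications are needed.** The examples below are realized by trees. Indeed, for a complete tree with one level per feature and all weights $\frac12$, the map from leaf values to $f$ is a tensor power of an invertible matrix.

For admissibility, let $N=5$ and $f(S)=h(|S\cap\{1,2,3\}|)+\mathbb 1[4\in S]$, where $h(0),\dots,h(3)$ are $0,M,-M,0$ and $M>1$. Here $U_0=f$, and the ranking $(1,4,5,2,3)$ has $A_0=2M+4$. The axioms force $\zeta_1=\zeta_2=\zeta_3$ and $\zeta_4\ne\zeta_5$. So in any induced ranking, at most one of the features $4,5$ lies between two of the features $1,2,3$, and $A_0\le M+5$. This loss is due to equal treatment alone. If single features are used in place of classes, our proof gives (2), efficiency and item 3 for every $\pi_0$.

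For the exceptional case, let $N=3$ and $\lambda=1$. Let feature 3 be null, and set $f(\emptyset)=f(\{1,2\})=0$, $f(\{1\})=-1$ and $f(\{2\})=-2$. The ranking $(1,2,3)$ has $\mathrm{Ins}=-\frac13$. The axioms force $\boldsymbol\zeta=(t,-t,0)$, and every $t\ne0$ gives $\mathrm{Ins}\le-\frac23$. Hence items 1–3 require ties.

## 5 Optimal Scores and the Joint Objective

**Optimal rankings.** Let $\mathrm{Opt}_\lambda$ be the maximum of $J_\lambda$ over admissible rankings. Every score vector satisfying equal treatment induces a ranking of value at most $\mathrm{Opt}_\lambda$, so none can guarantee more regardless of how ties are broken. The maximum can be found by dynamic programming over subsets, as in Chi et al. (2025). Theorem 1 then supplies the axioms.

**Corollary 1.** *With $O(2^KNL)$ additional time, one obtains $\boldsymbol\zeta$ and $\pi$ as in Theorem 1 with $J_\lambda(\pi)=\mathrm{Opt}_\lambda$. If no two features are interchangeable, $\pi$ is optimal among all $N!$ rankings.*

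On the trees of Proposition 1, this method with $\lambda=\frac12$ runs in polynomial time. Every ranking it induces has $\mathrm{Ins}-\mathrm{Del}=1-o(1)$, while TreeGrad-Ranker obtains at most $1/N$.

**Optimal subsets.** The joint objective of Li et al. (2026a) is $G(S)=\frac12(f(S)-f([N]\setminus S))$. Any solution that respects the classes can be matched by the signs of axiomatic scores.

**Corollary 2.** *Suppose the tree has rational data, and let $S_0$ be a union of classes. In polynomial time, one can find scores satisfying items 1 and 2 of Theorem 1, and a set $S$, such that*

$$\{i:\zeta_i>0\}\subseteq S\subseteq\{i:\zeta_i\ge0\}\quad\text{and}\quad G(S)\ge G(S_0).$$

*If all dummies are null and $\tau\ne0$, then $S=\{i:\zeta_i>0\}$.*

## 6 Conclusion

Once linearity is dropped, the dummy, monotonicity and efficiency axioms cost nothing in any fixed weighted combination of the insertion and deletion metrics. For equal treatment, it suffices that interchangeable features stay together. TreeRepair carries out the conversion in polynomial time, so any better search method for admissible rankings yields a better axiomatic attribution method. The conversion adds to the running time of TreeGrad-Ranker, and we have not evaluated it experimentally. We also do not claim the consistency axiom of Li et al. (2026b), which relates games with different numbers of players.

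## Appendix A: Missing Proofs

### Proof of Lemma 1

Suppose $\min H_d\ge s$. We show that moving $d$ is harmless. Put $V(S)=U(S)-s|S|$. Replacing $U$ by $V$ changes all areas by the same constant. Moreover, $V(P)=V(P\cup W)$, and adding a member of $d$ to any set does not decrease $V$.

Let $E=W\setminus d$, and let $E_j$ and $d_j$ be the first $j$ features of $E$ and of $d$. Only prefixes ending inside the window change. Before the move, they are the sets $P\cup E_j$ for $1\le j\le|E|$ and $P\cup E\cup d_j$ for $1\le j\le|d|$. After it, they are $P\cup d\cup E_j$ and $P\cup d_j$, over the same two ranges. We have

$$V(P\cup d\cup E_j)\ge V(P\cup E_j),\qquad V(P\cup d_j)\ge V(P)=V(P\cup W)\ge V(P\cup E\cup d_j).$$

Summing proves the first claim. The second is the first applied to the mirrored problem. ∎

### Proof of Lemma 2

The intervals $[\alpha_c,\beta_c]$ contain $a_c$ and only grow. If an update lowers $\alpha_d$ to $s$, then $\min H_d<s<\alpha_d$ by Lemma 1. Updates of $\beta_c$ are symmetric. Hence $[\alpha_c,\beta_c]\subseteq H_c$ throughout.

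Let $\sigma$ be the height of the selected conflict $(c,d)$. We first check that $\sigma$ never increases from one iteration to the next.

- Enlarging intervals creates no conflict and raises no height.
- Moving $d$ forward creates only the ordered pairs $(d,e)$ with $e$ in $W\setminus d$. Each such $e$ has $\alpha_e\le\sigma$. For $e=c$, this follows from $\beta_c<\sigma$. For any other $e$, a violation would have made $(c,e)$ a higher conflict. Since $\beta_d\ge\sigma$, none of these pairs is a conflict.
- Moving $c$ backward creates only ordered pairs $(e,c)$. A conflict among them has height $\alpha_c<\sigma$.

Call a class $e$ *low* in an iteration if $\beta_e<\sigma$. A class that is not low never becomes low later. In the selected conflict, $c$ is low and $d$ is not. Thus the moved class goes backward if it is low, and forward otherwise.

A conflict $(c,d)$ implies $a_c<a_d$, so an unordered pair can be selected in only one orientation. Suppose $(c,d)$ is selected in iterations $t<t'$. Then, in all iterations from $t$ to $t'$, the class $c$ is low and $d$ is not.

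If iteration $t$ enlarges the intervals, then $\alpha_d\le s\le\beta_c$ from then on, and $(c,d)$ is never a conflict again. Otherwise, $d$ precedes $c$ after iteration $t$. Their relative order can change only when one of them is the moved class. But $c$ can only be moved backward and $d$ only forward, so $d$ still precedes $c$ in iteration $t'$. Both cases are contradictions.

The loop therefore terminates. The scores are non-increasing by definition, and the absence of conflicts gives $\alpha_c\le\zeta_c\le\beta_c$. ∎

### Proof of Lemma 3

We show that the following hold at the start of every round:

- the scores are non-increasing along the order, and $\zeta_c\in H_c$ for all $c$;
- $P$ is a prefix consisting of whole classes, and $\zeta(P)\le U(P)$;
- $\zeta([N])>\tau$.

They hold initially. Since $U([N])=\tau$, they imply $P\ne[N]$.

For every class $e$ outside $P$, we have $s_e\ge\min H_e$. If its move is harmless, $s_e$ is an average of marginal contributions of members of $e$. If not, $s_e$ is the slope of $W_e$, and Lemma 1 applies. Hence $t_e\in H_e$.

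For any $\theta\ge\sigma$, it follows that $\min(\zeta_e,\theta)\in[t_e,\zeta_e]\subseteq H_e$. The scores $\boldsymbol\zeta^\theta$ are also non-increasing. Their sum is continuous in $\theta$ and exceeds $\tau$ for large $\theta$. So if the test in step 3 succeeds, the required $\theta$ exists and the output is as claimed.

Otherwise, step 4 leaves a sum larger than $\tau$. Every class in $W_d$ had a score of at least $\zeta_d\ge\sigma$, and now has score exactly $\sigma$. Moving $d$ inside $W_d$ therefore keeps the scores non-increasing. In either case $P\cup B_d$ is now a prefix, and

$$\zeta(P\cup B_d)=\zeta(P)+\sigma|B_d|\le U(P)+s_d|B_d|=U(P\cup B_d).$$

The three conditions are restored. Each round that does not return adds a class to $P$, and $P$ never equals $[N]$. Hence there are at most $K$ rounds. ∎

### Proof of Lemma 4

**(a)** We store the values of $f$ on all prefixes and suffixes of the current ranking. From them, the area and the required slopes follow in $O(N)$ time. For each leaf $v$, we also store the pairs $(i,\gamma_{i,v})$ with $i\in F_v$, sorted by rank. Along the prefixes or the suffixes, $R^v$ is a step function with at most $D+1$ pieces, which can be added to a difference array in $O(D)$ time. Initialization takes $O(LD^2)$ time.

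Consider a trial move of a class $d$. Let $h$ be the sum of $R^v$ over the $L_d$ leaves with $F_v\cap d\ne\emptyset$. Only the sorted lists of these leaves change, each in $O(D)$ time. Thus $h$ can be evaluated on all old and new prefixes and suffixes in $O(DL_d+N)$ time. The function $f-h$ depends only on $S\setminus d$, and each new prefix or suffix agrees outside $d$ with an old one. So the new values of $f$ are obtained within the same time.

By Lemmas 2 and 3, each class is tried $O(K)$ times. Since $\sum_dL_d\le LD$, the total is $O(KLD^2+K^2N)$. Selecting a conflict takes $O(K)$ time using prefix minima of $\beta$, and solving for $\theta$ takes $O(K)$ time.

**(b)** Consider any function $g(S)=\sum_v q_v\prod_{k\in S}\gamma_{k,v}$ on the subsets of a set $X$, with all $\gamma_{k,v}\ge0$. Put $z^v_k=\gamma_{k,v}/(1+\gamma_{k,v})$. Expanding one factor of $g(S)^2$ gives

$$\sum_{S\subseteq X}g(S)^2=\sum_vq_v\,\bar g(\mathbf z^v)\prod_{k\in X}(1+\gamma_{k,v}).$$

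Hence $g\equiv0$ if and only if $\bar g(\mathbf z^v)=0$ whenever $q_v\ne0$.

By (1), this applies to $g_{ij}(S)=f(S\cup i)-f(S\cup j)$ on $X=[N]\setminus\{i,j\}$, where $q_v=0$ unless $i$ or $j$ is in $F_v$. For each leaf $v$ and each $i\in F_v$, evaluate $\bar f$ and $\nabla\bar f$ at $\mathbf z^v$ with coordinate $i$ set to $0$ and to $\frac12$. By multilinearity, this yields $\bar g_{ij}(\mathbf z^v)=-\bar g_{ji}(\mathbf z^v)$ for all $j$. Thus $O(LD)$ evaluations, each of cost $O(L)$, determine the classes.

The criterion also applies to $\Delta_if-a_i$, whose constant term contributes the test point $\frac12\mathbf 1$. For a member $i$ of $c$, let $r_c$ be the maximum of $|\nabla_i\bar f(\mathbf z)-a_i|$ over these $L+1$ points. It vanishes exactly when $i$ is a dummy. Both $\nabla_i\bar f(\mathbf z)$ and $a_i$ lie in $I_c$, so $r_c\le|I_c|$.

Finally, a nonzero polynomial is almost surely nonzero at a uniformly random point. Using one such point in place of all the test points needs only $O(N)$ evaluations. ∎

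### Proof of Theorem 1

**Choosing $\delta$.** Algorithms 1 and 2 only add and compare numbers, and multiply or divide them by integers. Every number they use is therefore of the form $p+q\delta$. We run them on the pairs $(p,q)$ with lexicographic comparisons, which costs a constant factor. Afterwards, we fix $\delta\in(0,1)$ below every positive root of the nonzero differences that were compared.

The run is then a valid run for every $\delta'\in(0,\delta]$, with the same final ranking $\pi$. Only harmless moves are made, so $A_{\delta'}(\pi)\ge A_{\delta'}(\pi_0)$. Letting $\delta'\to0$ proves item 3.

By Lemmas 2 and 3, with mirroring if needed, the scores induce $\pi$ and are efficient. They are constant on classes, and $\zeta_c\in H_c$ lies in the relative interior of $I_c$. This proves items 1 and 2.

**Separating ties.** If the following step does not apply, the scores are returned as they are. Call a maximal run of classes with equal scores a *level*. Dummies with the same constant are interchangeable, so a level contains at most one class of dummies. If every level contains one, then efficiency shows that $f$ is exceptional. Assume therefore that some level $\Lambda$ contains none.

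Let $p(c)$ be the position of $c$ in the order. In a level with a dummy class $e$, put $u_c=p(e)-p(c)$. In every other level, put $u_c=-p(c)$. Then add a common constant to the entries in $\Lambda$ so that $\sum_c|c|u_c=0$. The vector $\mathbf u$ is strictly decreasing within each level and vanishes on dummies.

The Shapley value gives weight at least $1/N!$ to each marginal contribution. Hence $a_c$ is at distance at least $r_c/N!$ from both ends of $I_c$, and $\zeta_c\in H_c$ is at distance at least $\delta r_c/N!$ from both ends.

Choose $\epsilon>0$ so that $\epsilon\|\mathbf u\|_\infty$ is smaller than $\delta r_c/N!$ for every non-dummy class, and smaller than half of every gap between levels. Return $\boldsymbol\zeta+\epsilon\mathbf u$. These scores retain items 1–3 and strictly decrease along the order of the classes. This proves item 4. The running times follow from Lemma 4. ∎

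### Proof of Corollary 1

For a union $X$ of classes, let $\Phi(X)$ be the largest sum of $U_0$ over the nonempty prefixes of an admissible order of $X$. With $c_j$ denoting any $j$ members of $c$,

$$\Phi(\emptyset)=0,\qquad\Phi(X)=\max_{c\subseteq X}\Big[\Phi(X\setminus c)+\sum_{j=1}^{|c|}U_0\big((X\setminus c)\cup c_j\big)\Big].$$

This takes at most $2^KN$ evaluations of $U_0$, each of cost $O(L)$. Apply Theorem 1 to a ranking attaining $\Phi([N])$. ∎

### Proof of Corollary 2

Take $\lambda=\frac12$, so that $U_0=G+\tau/2$. Let $Q$ be twice the product of the denominators of all edge weights and leaf values, and let $B=2\sum_v|\varrho_v|$. All values of $U_0$ are multiples of $1/Q$ and have absolute value at most $B$.

Add $M=\lfloor 2NBQ\rfloor+1$ null features, and let $Z$ be the class of all null features. Apply Theorem 1 to an admissible ranking that lists $S_0\setminus Z$, then $Z$, then the rest. Let $S$ be the set in front of $Z$ in the output.

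The value $A_0$ of the output consists of $M$ terms equal to $U_0(S)$ and $N$ other terms. The same holds for the input with $S_0$. Item 3 gives $M(U_0(S)-U_0(S_0))\ge-2NB$. The difference is thus greater than $-1/Q$, and hence nonnegative.

The class $Z$ has score zero. This gives the stated inclusions, and deleting the added features preserves items 1 and 2. The last claim follows from item 4.

The added features need not be stored. They do not change the other classes, $\mathbf a$, the intervals $I_c$, or the distance bound $\delta r_c/N!$. Since $U$ is constant along $Z$, we represent that stretch by one value and a multiplicity, which has polynomially many bits. ∎

### Proof of Proposition 1

For a set $X$ of features and $\eta\in(0,1)$, the *reading tree* of $X$ is the complete binary tree with one level per feature of $X$, in which every edge that $\mathbf x$ would follow has weight $\eta$. Label each leaf by the set of levels at which its path follows $\mathbf x$. The walk for $S$ ends at the leaf $S\cap X$ with probability at least $1-|X|\eta$.

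Let $m=\lceil\log_2(N+2)\rceil+1$, so that $2m<N$. Group $X=[2m]$ into $m$ pairs, and let the remaining features be null. Use the reading tree of $X$ with $\eta=1/(4mN)$. For leaf values in $[0,1]$,

$$|f(S)-\varrho_{S\cap X}|\le\frac1{2N}.\tag{3}$$

Let $\mathcal P$ consist of the unions of pairs other than $\emptyset$ and $X$. The vectors $\mathbf y\in\mathbb R^{\mathcal P}$ with $y_{X\setminus T}=-y_T$ form a space of dimension $2^{m-1}-1\ge N+1$. For such a vector with $\|\mathbf y\|_\infty=1$, set $\varrho_T=(1+y_T)/2$ for $T\in\mathcal P$, set $\varrho_X=\frac12+\frac1N$, and give all other leaves the value $\frac12$.

The scores define a continuous map from a sphere of dimension at least $N$ into $\mathbb R^N$. By the Borsuk–Ulam theorem, some $\mathbf y$ and $-\mathbf y$ receive the same scores, and hence the same ranking. The sum of their two set functions takes values in $[1,1+2/N]$. So for one of them, $\mathrm{Ins}-\mathrm{Del}\le1/N$. Fix that one.

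There is a $T\in\mathcal P$ with $\varrho_T=1$ and $\varrho_{X\setminus T}=0$. Exchanging a member of $T$ with a member of $X\setminus T$ splits a pair and leads to a leaf of value $\frac12$. By (3), no two such features are interchangeable.

Likewise, changing the membership of any $i\in X$ in $T$ changes $f$ by at least $\frac12-\frac1N$. On the other hand, $|\Delta_if(\{j\})|\le\frac1N$ for $j$ in another pair. Hence no member of $X$ is a dummy. Since $\tau\ge\frac1{2N}$, the function $f$ is not exceptional. Clearly $K\le2m+1$.

Some admissible ranking therefore lists $T$, then the null features, then $X\setminus T$. At least $N-2m$ of its prefixes have value at least $1-\frac1{2N}$, and at least $N-2m$ of its suffixes have value at most $\frac1{2N}$. Thus $\mathrm{Ins}-\mathrm{Del}\ge1-(4m+1)/N$. ∎

### Proof of Proposition 2

By Håstad (2001), it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment satisfies at most a $9/10$ fraction of the clauses. Take a formula with $q$ clauses and $n$ variables, all of which occur. Fix $k$ with $(9/10)^k\le\epsilon/2$. Choose a rational $\eta>0$ of polynomial bit length such that $\kappa:=(6k+1)\eta\le\min(\epsilon/4,1/(4q))$.

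Introduce a *selector* feature and two features, called copies, for each variable. The root splits on the selector and sends $\mathbf x$, along an edge of weight $\eta$, to a leaf of value $0$. Below the other edge, further splits on the selector lead to $q^k$ equally likely nodes, one for each $k$-tuple of clauses.

At each such node, attach the reading tree of the at most $6k$ copies involved. Interpret a leaf label as the set of true copies. Give the leaf value $1$ if the two copies of each involved variable agree and all $k$ clauses are satisfied, and value $0$ otherwise. Finally, add null features until $N\ge4(2n+1)/\epsilon$. The tree has polynomial size.

If $S$ contains the selector, then $f(S)=0$. Otherwise $|f(S)-p(S)^k|\le\kappa$, where $p(S)$ is the fraction of clauses whose variables have agreeing copies under $S$ and which are satisfied by $S$.

In the unsatisfiable case, $p(S)\le9/10$ for all $S$. Hence $0\le f\le\epsilon$, and every ranking has $\mathrm{Ins}-\mathrm{Del}\le\epsilon$.

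In the satisfiable case, let $S$ contain both copies of each true variable of a satisfying assignment. Then $f(S)\ge1-\kappa$. Changing the membership of one of the $2n+1$ original features, or exchanging a member of $S$ with a non-member, either adds the selector or separates two copies. This lowers $f$ to at most $1-1/q+\kappa<1-\kappa$. So none of the original features is null, and $S$ is a union of classes.

Some admissible ranking therefore lists $S$, then the null features, then the rest. It has $\mathrm{Ins}\ge(1-\epsilon/4)^2$. Every suffix with more than $2n+1$ features contains the selector, so $\mathrm{Del}\le\epsilon/4$. Hence $\mathrm{Ins}-\mathrm{Del}\ge1-\epsilon$. ∎
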